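# Convergence rates in nonconvex duality: exceptional right-hand sides and a logarithmic lower bound for random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Nedich and Ozdaglar showed that the augmented Lagrangian duality gap of a nonconvex problem tends to zero as the penalty parameter $c$ grows, provided that the primal function is finite, lower semicontinuous, and satisfies a recession condition. We assume these conditions at every right-hand side and ask how far the conclusion can be improved to a rate $c^{-\beta}$. We treat augmenting functions of power order $r\ge1$ and exponents $0<\beta<1/(r-1)$. We first characterize the sets of right-hand sides at which the penalty method misses this rate. For two or more constraints, we then construct a compact set that contains, for every such problem, a right-hand side at which the rate holds. Yet for every probability distribution on this set, some problem almost surely misses the slower rate $c^{-\beta}(\log c)^{1+\beta}$, even with optimized multipliers. The exponent $1+\beta$ is sharp.

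**Keywords** Augmented Lagrangian functions · Penalty · Convergence rate · Calmness · Capacity

## 1 Introduction

Augmented Lagrangian functions are a standard means of closing the duality gap of a nonconvex problem; see Rockafellar and Wets [15], Huang and Yang [10], and Rubinov et al. [17]. Nedich and Ozdaglar [13] gave a geometric treatment of inequality constraints that needs no compactness. Their argument uses three properties of the primal function: it is nonincreasing, it is lower semicontinuous, and the downward direction is not a recession direction of its epigraph. Their Propositions 7 and 12 conclude that the dual and penalized values converge to the optimal value. Dolgopolik [8] treats much wider classes of Lagrangians.

The speed of this convergence depends on how steeply the primal function drops when the constraints are relaxed. A linear bound on the drop is known as calmness, and it corresponds to exact penalization; see Burke [3], Dolgopolik [7], and Peng et al. [14]. Monotone functions are differentiable almost everywhere [4], and inequality constrained problems are calm at almost every right-hand side (Clarke [5]). Thus a good right-hand side can be found by a random perturbation, without looking at the problem.

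Slower rates correspond to Hölder bounds on the drop. For monotone functions of one variable, the points where such a bound fails are governed by Hausdorff measure (Rogers and Taylor [16]). In several variables, Buczolich and Seuret [2] obtained sharp bounds on their Hausdorff dimension. A dimension bound, however, does not tell which sets occur.

In this paper, we determine which sets occur, and we show that no almost-everywhere statement describes them. We consider problems with $m$ constraints that satisfy the hypotheses of [13] at every right-hand side, and we call them *regular*. We fix an augmenting function of order $r\ge1$ and an exponent $0<\beta<1/(r-1)$, with no upper restriction when $r=1$. We say that a set *guarantees the rate* $c^{-\beta}$ if, for every regular problem, it contains a right-hand side at which the penalty gap is $O(c^{-\beta})$. Our results are the following:

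- *Characterization (Proposition 4).* The sets on which the penalty gap of a regular problem fails to be $O(c^{-\beta})$ are exactly the $G_\delta$ sets that carry no "ladder" of positive height. Each of them arises in a problem for which optimizing the multiplier restores the rate at none of its points.
- *Upper bound (Proposition 5).* A $G_\delta$ set that guarantees the rate $c^{-\beta}$ carries a probability distribution under which every regular problem almost surely has gap $O(c^{-\beta}(\log c)^\theta)$ for all $\theta>1+\beta$. When $m=1$, the logarithm can be omitted.
- *Lower bound (Proposition 6).* When $m\ge2$, there is a compact set that guarantees the rate $c^{-\beta}$, but on which every distribution fails for $\theta=1+\beta$: some regular problem misses that rate almost surely, even with optimized multipliers.

The lower bound is our main result. It contrasts with the differentiability theory of Lipschitz functions. There, exceptional sets are described through the width of Alberti et al. [1], and by an unpublished theorem of Máthé, reported in [11], zero width can be tested by measuring intersections with curves. We use a capacity in place of width, and we show that on our compact set it dominates no nonzero measure. This phenomenon is known for other set functions from the examples of Davies and Rogers [6] and of Herer and Christensen [9]. Our gluing of small functions by cutoffs follows Maleva and Preiss [11, Lemma 2.4]. We also adapt Perron's method and the pattern of Choquet's capacitability argument.

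Section 2 introduces the setting and two geometric objects that are dual to each other. Section 3 proves strong duality between them, and Sect. 4 derives the characterization. The upper and lower bounds are proved in Sects. 5 and 6.

### 1.1 Notation and terminology

Vectors are ordered componentwise, $x'y$ is the inner product, $\|\cdot\|$ is the maximum norm, $e=(1,\dots,1)'$, and $u^+$ is the componentwise positive part of $u$. A $G_\delta$ set is a countable intersection of open sets. Measures are Borel measures. The recession cone $V^\infty$ consists of the limits of $\lambda_kx_k$ with $x_k\in V$ and $\lambda_k\ge0$, $\lambda_k\to0$.

We fix $r\ge1$ and $\alpha\in(0,1)$, and we set $\beta=\alpha/(r-\alpha)$. This covers every $\beta\in(0,1/(r-1))$. For $\gamma\in[0,2]$, we define
$$\omega_\gamma(t)=t^\alpha\Big(1+\frac\alpha2\log^+\frac1t\Big)^\gamma,\qquad \rho_\gamma(c)=c^{-\beta}(\log c)^{\gamma(1+\beta)},$$
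with $\omega_\gamma(0)=0$. We omit $\gamma$ when it is fixed, as it is in Sects. 2–4. The function $\omega$ is continuous, strictly increasing, unbounded and subadditive, and
$$\omega(\kappa t)\le\kappa^\alpha\omega(t)\quad\text{for }\kappa\ge1,\qquad t\le\omega(t)\quad\text{for }t\le1.\tag{1}$$

## 2 Geometric setting

In this section, we express convergence rates in terms of the primal function. We then introduce ladders and barriers.

### 2.1 Duality gaps and the primal function

For a right-hand side $b\in\mathbb R^m$, consider the problem
$$\min f_0(x)\quad\text{s.t. }x\in X,\ f(x)\le b.$$
Its optimal value $p(b)$ defines the primal function, which is nonincreasing.

**Assumption 1** (*Regular problem*) The function $p$ is real-valued and lower semicontinuous on $\mathbb R^m$, and $(0,-1)\notin(\mathrm{epi}(p))^\infty$.

**Assumption 2** (*Augmenting function of order $r$*) The function $\sigma$ is convex, and there are $C_1,C_2>0$ such that $\sigma(u)\ge C_1\|u^+\|^r$ for all $u$, and $\sigma(u)\le C_2\|u\|^r$ for $\|u\|\le1$.

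We fix such a $\sigma$ throughout. Examples are $\max\{0,u_1,\dots,u_m\}$, $\sum_i(u_i^+)^r$, and positive definite quadratic forms. The augmented dual function is
$$d_b(c,\mu)=\inf_{u\in\mathbb R^m}\{p(b+u)+c\sigma(u)+\mu'u\}.$$
The *penalty gap* and the *gap with optimized multiplier* are
$$g_b(c)=p(b)-d_b(c,0),\qquad \hat g_b(c)=p(b)-\sup_\mu d_b(c,\mu).$$
They satisfy $0\le\hat g_b\le g_b$. When $\sigma$ is nondecreasing, $d_b(c,0)$ is the infimum of $f_0(x)+c\sigma(f(x)-b)$ over $X$ [13, Lemma 6]. All rates refer to $c\to\infty$.

We define the *exceptional set*
$$S_\gamma(p)=\Big\{b\ \Big|\ \limsup_{t\downarrow0}\frac{p(b)-p(b+te)}{\omega_\gamma(t)}=\infty\Big\}.$$

**Lemma 1** *For a regular problem, we have:*

(a) *$g_b=O(\rho)$ if and only if $b\notin S(p)$.*

(b) *The gap $\hat g_b$ is not $O(\rho)$ if, for some $\kappa\ge1$,*
$$\limsup_{t\downarrow0}\frac{\kappa\,[p(b)-p(b+te)]-[p(b-\kappa te)-p(b)]}{\omega(t)}=\infty.\tag{2}$$

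(c) *$S(p)$ is a $G_\delta$ set.*

*Proof* The function $c(t)=\omega(t)/t^r$ increases continuously to infinity as $t\downarrow0$. By substitution, $\rho(c(t))/\omega(t)$ stays between two positive constants for small $t$.

(a) The quotient $(p(b)-p(b+\tau e))/\tau$ is bounded for $\tau\ge1$. Otherwise, dividing the points $(b+\tau e,p(b+\tau e))$ by $p(b)-p(b+\tau e)$ would produce the recession direction $(0,-1)$. Hence, if $b\notin S(p)$, there is $C>0$ such that
$$p(b)-p(b+\tau e)\le C(\omega(\tau)+\tau)\quad\text{for all }\tau\ge0.$$
For $0<t\le1$, Eq. (1) gives
$$\omega(\tau)+\tau\le2\omega(t)\max\{1,\tau/t\}\le2\omega(t)+2c(t)\tau^r.$$
Since $p(b+u)\ge p(b+\|u^+\|e)$, we obtain $g_b(2Cc(t)/C_1)\le2C\omega(t)$, so that $g_b=O(\rho)$. The converse follows from $p(b)-p(b+te)\le g_b(c(t))+C_2\omega(t)$.

(b) Evaluate the expression defining $d_b(c(t),\mu)$ at $u=te$ and at $u=-\kappa te$, and average with weights $\kappa/(\kappa+1)$ and $1/(\kappa+1)$. The terms in $\mu$ cancel. For $\kappa t\le1$, this shows that $\hat g_b(c(t))/\omega(t)$ is at least $1/(\kappa+1)$ times the quotient in (2), minus $C_2\kappa^r$.

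(c) The complement of $S(p)$ is the union over $n$ of the sets
$$\{b\mid p(b)\le p(b+te)+n\omega(t)\text{ for }0<t<1\}.$$
Let $b_k\to b$ with $b_k$ in the $n$th set, and let $0<t<\tau<1$. For large $k$, we have $b_k+\tau e\ge b+te$. Therefore $p(b)\le\liminf p(b_k)\le p(b+te)+n\omega(\tau)$. Letting $\tau\downarrow t$ shows that the set is closed. □

### 2.2 Ladders and barriers

**Definition 1** (*Ladder*) A nonempty compact set $\Lambda\subset\mathbb R^m\times[0,\infty)$ is an *$\omega$-ladder* if, for every $(x,s)\in\Lambda$ and every $t>0$ with $\omega(t)<s$, there is $(\bar x,\bar s)\in\Lambda$ such that
$$\bar x\ge x+te,\qquad \bar s\ge s-\omega(t).$$
We call $(\bar x,\bar s)$ a *$t$-successor* of $(x,s)$. The *height* of $\Lambda$ is its largest value of $s$, and its *base* is its projection on $\mathbb R^m$. The ladder is *over* $A$, or is *carried by* $A$, if its base lies in $A$.

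One may view $s$ as a budget from which a relaxation of all constraints by $t$ costs $\omega(t)$. Successors for different values of $t$ need not be comparable with each other.

A finite union of ladders is a ladder. A ladder over a bounded set $A$ has height at most $\omega(\operatorname{diam}A)$. Define
$$q_\Lambda(z)=\max\{s\mid(x,s)\in\Lambda,\ x\ge z\},$$
with value $0$ if there is no such point. This function is nonincreasing, and $q_\Lambda(z+te)\ge q_\Lambda(z)-\omega(t)$. Hence it has modulus of continuity $\omega$.

**Definition 2** (*Barrier*) Let $v:\mathbb R^m\to[0,\infty)$ be bounded, continuous and nonincreasing. Consider the open set
$$W(v)=\{b\mid v(b)-v(b+te)>\omega(t)\text{ for some }t>0\}.$$
We call $v$ a *barrier for* $A$ if $A\subset W(v)$. The *capacity* $\mathrm{cap}(A)$ is the infimum of $\sup v$ over the barriers for $A$.

Capacity is monotone. It is countably subadditive, because barriers can be added. Moreover, for $\delta>0$,
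$$\mathrm{cap}\{x\mid\xi\le x_i\le\xi+\delta\}\le\omega(2\delta).\tag{3}$$
To see this, use a function of $x_i$ that falls to zero on $[\xi+\delta,\xi+2\delta]$, and take $t=2\delta$.

**Proposition 1** (Weak duality) *A ladder over $A$ has height at most $\mathrm{cap}(A)$.*

*Proof* Suppose that the height exceeds $\sup v$ for some barrier $v$ for $A$. Let $(x,s)$ minimize $v(x)-s$ over the ladder, so that $v(x)<s$. Choose $t$ with $\omega(t)<v(x)-v(x+te)$. Then $\omega(t)<s$, and a $t$-successor satisfies
$$v(\bar x)-\bar s\le v(x+te)-s+\omega(t)<v(x)-s,$$
a contradiction. □

**Proposition 2** *For a regular problem, $S(p)$ carries no ladder of positive height.*

*Proof* Let $\Lambda$ be a ladder of positive height. Since $p$ is finite and monotone, it is bounded on the base. Hence, for large $C$, a minimizer $(b,s)$ of the lower semicontinuous function $p(x)-Cs$ over $\Lambda$ has $s>0$. Whenever $\omega(t)<s$, a $t$-successor gives
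$$p(b+te)\ge p(\bar x)\ge p(b)-C(s-\bar s)\ge p(b)-C\omega(t).$$
Thus $b\notin S(p)$. □

## 3 Preliminary results

We now prove converses of weak duality, first for compact sets and then for $G_\delta$ sets.

### 3.1 Open and compact sets

**Lemma 2**

(a) *Let $G$ be nonempty, bounded and open, and let $q_G$ be the supremum of $q_\Lambda$ over the ladders over $G$. Then $q_G/\theta$ is a barrier for $G$ for every $\theta\in(0,1)$.*

(b) *If $A$ is bounded and $\mathrm{cap}(A)<a$, then $A$ has a barrier with supremum less than $a$ and modulus of continuity $2\omega$.*

(c) *A nonempty compact set $K$ carries a ladder of height $\mathrm{cap}(K)$.*

*Proof* (a) The function $q_G$ is bounded and nonincreasing, with modulus $\omega$. To obtain a contradiction, suppose that some $b\in G$ satisfies
$$q_G(b+te)\ge q_G(b)-\theta\omega(t)\quad\text{for all }t>0.$$
Choose $\tau_0>0$ with $b+[0,\tau_0]e\subset G$, and put
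$$\eta=(1-\theta)\omega(\tau_0)/2,\qquad s(\tau)=q_G(b)+\eta-\omega(\tau).$$
Let $J$ be the compact interval of $\tau\ge0$ on which $s(\tau)\ge0$. By equicontinuity, some finite union $\Lambda$ of ladders over $G$ satisfies $q_\Lambda\ge q_G-\eta$ on $b+Je$. For $\tau\in J$ with $\tau>\tau_0$, it follows that
$$q_\Lambda(b+\tau e)\ge q_G(b)-\theta\omega(\tau)-\eta\ge s(\tau).$$

Add to $\Lambda$ the arc $\{(b+\tau e,s(\tau))\mid\tau\in J,\ \tau\le\tau_0\}$. If $\omega(t)<s(\tau)$, then $s(\tau+t)\ge s(\tau)-\omega(t)>0$. Thus a point of the arc has a $t$-successor on the arc if $\tau+t\le\tau_0$, and in $\Lambda$ otherwise. We have obtained a ladder over $G$ that contains $(b,q_G(b)+\eta)$, which is impossible.

(b) We may assume that $A\ne\emptyset$. Take a barrier $v$ with $\sup v<a$ and a bounded open set $G$ with $A\subset G\subset W(v)$. Proposition 1 gives $\sup q_G\le\sup v$. Apply (a) with $\theta$ close to $1$.

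(c) By (a), the open $1/n$-neighborhood of $K$ carries a ladder of height at least $\mathrm{cap}(K)-1/n$. These ladders are uniformly bounded, so a subsequence converges in the Hausdorff metric. The limit is a ladder over $K$: the inequality $\omega(t)<s$ is inherited by approximating points, and their successors have a convergent subsequence. Its height is at least $\mathrm{cap}(K)$, and Proposition 1 gives equality. □

### 3.2 Approximation from within

**Lemma 3** *Let $A$ be bounded, with $\mathrm{cap}(A)>a>0$. Then every open set $G\supset A$ contains a compact set $K$ with $\mathrm{cap}(A\cap K)>a$.*

*Proof* We may assume that $G$ is bounded. Suppose that there is no such $K$, and let $\epsilon\in(0,1)$. Choose a closed cube $B$ that contains $b+te$ whenever $b\in G$, $t\ge0$ and $\omega(t)\le a+1$. Let $z^*$ be its largest vertex, and choose $\eta>0$ such that $\eta e'(z^*-z)\le\epsilon$ on $B$.

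Write $G$ as a union of closed cubes $Q_1,Q_2,\dots$ with disjoint interiors. By (3), there are Lipschitz functions $\varphi_j:\mathbb R^m\to[0,1]$, vanishing outside the interior of $Q_j$, such that the collar $\{x\in Q_j\mid\varphi_j(x)<1\}$ has capacity at most $\epsilon2^{-j}$.

By Lemma 2(b), the set $A\cap(Q_1\cup\dots\cup Q_j)$ has a barrier $v_j\le a+\epsilon$ with modulus $2\omega$. This property is preserved when we pass to a subsequence. By the Arzelà–Ascoli theorem, we may therefore assume that $v_j\to v$ uniformly on $B$, and that
$$\sum_j(1+\mathrm{Lip}\,\varphi_j)\max_B|v_j-v|\le\eta.\tag{4}$$
On $B$, define
$$\tilde v(z)=v(z)+\sum_j\varphi_j(z)\big(v_j(z)-v(z)\big)+\eta e'(z^*-z).$$
This function is continuous, with values in $[0,a+2\epsilon]$. Let $z\le\bar z$ in $B$. By (4), replacing every $\varphi_j(\bar z)$ by $\varphi_j(z)$ changes $\tilde v(\bar z)$ by at most $\eta\|\bar z-z\|\le\eta e'(\bar z-z)$. Hence
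$$\tilde v(z)-\tilde v(\bar z)\ge\Big(1-\sum_j\varphi_j(z)\Big)\big(v(z)-v(\bar z)\big)+\sum_j\varphi_j(z)\big(v_j(z)-v_j(\bar z)\big)\ge0.$$

Extend $\tilde v$ to $\mathbb R^m$ by composing it with the coordinatewise projection on $B$. If $b\in A$ lies in no collar, then $\varphi_j(b)=1$ for some $j$. Any $t$ witnessing $b\in W(v_j)$ satisfies $b+te\in B$, so it also witnesses $b\in W(\tilde v)$. By subadditivity, $\mathrm{cap}(A)\le a+3\epsilon$. Letting $\epsilon\downarrow0$ gives a contradiction. □

**Proposition 3** (Strong duality) *If a $G_\delta$ set $E$ carries no ladder of positive height, then every bounded subset of $E$ has capacity zero.*

*Proof* Write $E=\bigcap_nG_n$ with $G_n$ open. Suppose that $A\subset E$ is bounded and $\mathrm{cap}(A)>a>0$. Repeated use of Lemma 3 gives compact sets $K_n\subset G_n$ such that $\mathrm{cap}(A\cap K_1\cap\dots\cap K_n)>a$ for all $n$. Let $K=\bigcap_nK_n\subset E$. For any barrier $v$ for $K$, the open set $W(v)$ contains $K_1\cap\dots\cap K_n$ for some $n$. Hence $\mathrm{cap}(K)\ge a$, and Lemma 2(c) gives a contradiction. □

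## 4 Characterization theorem

In this section, we identify the sets on which a given rate can fail.

**Proposition 4** (Exceptional sets) *Let $\sigma$ satisfy Assumption 2, and let $\gamma\in[0,2]$. For $E\subset\mathbb R^m$, the following are equivalent:*

(a) *For some regular problem, $E$ is the set of $b$ at which $g_b$ is not $O(\rho_\gamma)$.*

(b) *$E$ is a $G_\delta$ set that carries no $\omega_\gamma$-ladder of positive height.*

(c) *There is a regular problem, with a continuous objective on $X=\mathbb R^m$ and constraints $x\le b$, such that $g_b=O(\rho_\gamma)$ for every $b\notin E$, while $\hat g_b$ is not $O(\rho_\gamma)$ for any $b\in E$.*

*Proof* Since $\hat g_b\le g_b$, (c) implies (a). By Lemma 1 and Proposition 2, (a) implies (b). Assume (b), and write $E=\bigcap_kG_k$ with $G_k$ open.

We use Whitney's decomposition [18, Chap. VI] in the following form. There is $D=D(m)$ such that every open set $H$ admits countably many Lipschitz functions $\varphi_j:\mathbb R^m\to[0,1]$, with compact supports in $H$, such that the sets $\{\varphi_j=1\}$ cover $H$ and no point lies in more than $D$ supports. Fix $\kappa\ge1$ with $\kappa^{1-\alpha}\ge16D$.

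*Step 1* We construct open sets $H_k\supset E$ and lower semicontinuous functions $t_k$ such that $t_i>0$ on $H_k$ for $i<k$. Let $H_1=G_1$.

Given $H_k$, let $\varphi_{kj}$, $j\ge1$, be its Whitney functions. By Proposition 3 and Lemma 2(b), the set $E\cap\operatorname{supp}\varphi_{kj}$ has a barrier $v_{kj}$ with modulus $2\omega$ that is so small that
$$2^k(1+\mathrm{Lip}\,\varphi_{kj})\sup v_{kj}\le2^{-k-j},\tag{5}$$
$$2^k\sup v_{kj}\le2^{-k-j}\omega(t_i(b))\quad\text{for }i<k,\ b\in\operatorname{supp}\varphi_{kj}.\tag{6}$$
Condition (6) can be met because $t_i$ has a positive minimum on the compact support.

Let $t_k(b)$ be the supremum of those $t>0$ for which some $j$ satisfies
$$\varphi_{kj}(b)>1/2,\qquad v_{kj}(b)-v_{kj}(b+te)>\omega(t),$$
with $t_k(b)=0$ if there is none. Then $t_k$ is lower semicontinuous and positive on $E$, and $\omega(t_k)\le4^{-k}$. Put $H_{k+1}=H_k\cap G_{k+1}\cap\{t_k>0\}$.

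*Step 2* Define
$$p(z)=-e'z+\sum_{k,j}2^k\varphi_{kj}(z)v_{kj}(z).$$
By (5), $p$ is continuous, and for all $b$ and $z$,
$$\Big|p(z)-p(b)+e'(z-b)-\sum_{k,j}2^k\varphi_{kj}(b)\big(v_{kj}(z)-v_{kj}(b)\big)\Big|\le\|z-b\|.\tag{7}$$
It follows that $p$ is nonincreasing. Therefore $p$ is the primal function of the problem of minimizing $p(x)$ subject to $x\le b$. Since $p(z)\ge-e'z$, this problem is regular.

If $b\notin E$, then only finitely many $\varphi_{kj}(b)$ are nonzero. By (7), $b\notin S(p)$, and so $g_b=O(\rho)$.

*Step 3* Let $b\in E$ and $t=t_i(b)$. At most $D$ indices $j$ have $\varphi_{ij}(b)>1/2$. By continuity, one of them satisfies $v_{ij}(b)-v_{ij}(b+te)\ge\omega(t)$. Hence, by (7),
$$p(b)-p(b+te)\ge2^{i-1}\omega(t).$$
Next apply (7) with $z=b-\kappa te$. Use the modulus $2\omega$ for $k\le i$, and use (6) for $k>i$. Together with (1), this gives
$$p(b-\kappa te)-p(b)\le\big((m+1)\kappa+2^{i+2}D\kappa^\alpha+1\big)\omega(t).$$
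Since $2^{i+2}D\kappa^\alpha\le2^{i-2}\kappa$, the quotient in (2) is at least $2^{i-2}\kappa-(m+1)\kappa-1$. As $t_i(b)\to0$, Lemma 1(b) completes the proof. □

By Propositions 2 and 4, a $G_\delta$ set guarantees the rate $c^{-\beta}$ if and only if it carries an $\omega_0$-ladder of positive height. The same $G_\delta$ sets are obtained if $g_b$ is replaced by $\hat g_b$ in the definition of a guarantee.

## 5 Application to random right-hand sides

The good right-hand side found in Proposition 2 depends on the problem. We now show that, at a logarithmic cost, it can be drawn from a distribution that does not.

**Lemma 4** *Let $\nu$ be a probability measure with totally ordered support. Suppose that $\nu\{x\mid x_i\in I\}\le C\omega_\gamma(|I|)$ for every $i$ and every bounded interval $I$. Then $\nu(S_\gamma(p))=0$ for every regular problem.*

*Proof* Otherwise, $S_\gamma(p)$ contains a compact, totally ordered set $K$ with $\nu(K)>0$. Write $K_x=\{y\in K\mid y\ge x\}$, and let
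$$\Lambda=\{(x,s)\mid x\in K,\ 0\le mCs\le\nu(K_x)\}.$$
This set is compact, since $\nu(K_x)$ is upper semicontinuous in $x$. If $(x,s)\in\Lambda$ and $\omega_\gamma(t)<s$, then
$$\nu(K_{x+te})\ge mC\big(s-\omega_\gamma(t)\big)>0.$$
The least element $\bar x$ of $K_{x+te}$ therefore gives the successor $(\bar x,s-\omega_\gamma(t))$. Thus $\Lambda$ is a ladder of height $\nu(K)/(mC)$, contradicting Proposition 2. □

**Proposition 5** (Upper bound) *Let $\sigma$ satisfy Assumption 2, and let $E\subset\mathbb R^m$ be a $G_\delta$ set that guarantees the rate $c^{-\beta}$. There is a probability measure $\nu$ on $E$ such that, for every regular problem and every $\theta>1+\beta$,*
$$g_b(c)=O\big(c^{-\beta}(\log c)^\theta\big)\quad\text{for }\nu\text{-almost every }b.$$
*If $m=1$, then $\nu$ can be chosen so that this holds with $\theta=0$.*

*Proof* Let $\Lambda$ be an $\omega_0$-ladder over $E$ of height $a>0$. If $m=1$, the Stieltjes measure $-dq_\Lambda/a$ is a probability measure on the base, and Lemma 4 applies to it with $\gamma=0$.

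In general, define a decreasing sequence $t_0,t_1,\dots$ by
$$t_k^\alpha=\frac{\epsilon\,2^{-k}}{(k+1)\log^2(k+2)},$$
where $\epsilon>0$ is so small that $\sum_k2^kt_k^\alpha<\min\{a,1\}$. Fix $n$. Starting from a point of $\Lambda$ with $s=a$, take $2^n-1$ successors in turn. The $j$th is a $t_k$-successor, where $2^{n-1-k}$ is the largest power of $2$ dividing $j$. Exactly $2^k$ steps have size $t_k$, so the budget permits all of them.

Let $\nu_n$ be the uniform distribution on the resulting $2^n$ points of the base. For $k<n$, every step whose index is a multiple of $2^{n-1-k}$ has size at least $t_k$. Hence
$$\nu_n\{x\mid x_i\in I\}\le2^{-k-1}\quad\text{whenever }|I|<t_k.$$
Let $\nu$ be a weak limit point of $\{\nu_n\}$. It is supported on the base, and it satisfies the same bounds for all $k$. Its support is totally ordered, because incomparability is an open condition.

If $t_{k+1}\le|I|<t_k$, then $k\le\alpha\log_2(1/|I|)$ and
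$$\nu\{x\mid x_i\in I\}\le\epsilon^{-1}|I|^\alpha(k+2)\log^2(k+3).$$
Thus Lemma 4 applies for every $\gamma\in(1,2]$. The result follows from Lemma 1(a). □

## 6 A lower bound for random right-hand sides

In this section, we show that the range $\theta>1+\beta$ in Proposition 5 cannot be enlarged, whatever distribution is used.

**Proposition 6** (Lower bound) *Let $\sigma$ satisfy Assumption 2, and let $m\ge2$. There is a compact set $Z\subset[0,1]^m$ with the following properties:*

(a) *For every regular problem, some $b\in Z$ satisfies $g_b(c)=O(c^{-\beta})$.*

(b) *For every probability measure $\nu$ on $Z$, there is a regular problem, with a continuous objective and constraints $x\le b$, such that*
$$\limsup_{c\to\infty}\frac{\hat g_b(c)}{c^{-\beta}(\log c)^{1+\beta}}=\infty\quad\text{for }\nu\text{-almost every }b.$$

We construct $Z$ in the plane and show that it carries a ladder. We then show that deleting a small random part of $Z$ leaves only ladders of very small height.

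### 6.1 Construction of the set

For each $k\ge1$, we define a pattern of squares in $[0,1]^2$. We suppress $k$ from the parameters when no confusion can arise.

Let $R\ge k^2$ be the least integer such that $P=\lceil R^{1/\alpha-1}\rceil\ge k^2$, and let $U=PR$. Then
$$R\le U^\alpha\le2R.\tag{8}$$
Let $M\ge k^4$ be the least integer such that
$$N=RM,\qquad\delta=N^{-1/\alpha},\qquad T=2\delta U$$
satisfy $T\le1/(2N)$. These choices are possible because $\alpha<1$, and they give $\log N_k=O(\log(k+1))$.

For integers $n,j\ge0$ with $n+j<N$, write $n+Pj=Ui+h$ with integers $i\ge0$ and $0\le h<U$. Then $i<M$. Define
$$Q(n,j)=\Big(\frac nN+2\delta(U-1-h),\ \frac iM+2\delta h\Big)+[0,\delta]^2.$$
We call $n+j$ the *level* of this square and $(n,i)$ its *site*. The square lies in $(n/N,i/M)+[0,T)^2$. Squares with a common site lie along a descending diagonal, so their points are incomparable. In particular, all the squares are disjoint.

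**Lemma 5** *Let $Q$ be a square of the pattern, with level $l$ and site $(n,i)$.*

(a) *Suppose that $\bar x\ge x$, where $x\in Q$ and $\bar x$ lies in a square with site $(\bar n,\bar\imath)$. Then $(\bar n,\bar\imath)\ge(n,i)$, with equality only if $\bar x\in Q$. If $\bar x\ge x+Te$, then $\bar\imath>i$.*

(b) *If $l+1<N$, some square $\bar Q$ of level $l+1$ satisfies $\bar x\ge x+\delta e$ for all $x\in Q$ and $\bar x\in\bar Q$.*

(c) *If $\delta<t\le1$ and $l+5Nt^\alpha<N$, some square $\bar Q$ of level at most $l+5Nt^\alpha$ satisfies $\bar x\ge x+te$ for all $x\in Q$ and $\bar x\in\bar Q$.*

*Proof* Part (a) follows from the positions of the squares just described.

The lower edge of $Q=Q(n,j)$ has ordinate $y(n+Pj)$, where $y(Ui+h)=i/M+2\delta h$. This function satisfies $y(s+1)\ge y(s)+2\delta$ and $y(s+U)=y(s)+1/M$. Let $\bar Q=Q(n+n_1,j+j_1)$, with $n_1\ge1$ and $j_1\ge0$. The horizontal gap from $Q$ to $\bar Q$ is at least $n_1/(2N)$. The vertical gap is at least $\delta+2\delta Pj_1$. It is also at least $j_1/N$ when $R$ divides $j_1$.

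For (b), take $n_1=1$ and $j_1=0$.

For (c), note that $Nt^\alpha=(t/\delta)^\alpha>1$, and take $n_1=\lceil2Nt\rceil\le3Nt^\alpha$. If $t\le\delta U$, then $(t/\delta)^{1-\alpha}\le U^{1-\alpha}\le P$ by (8), and we take
$$j_1=\lceil t/(\delta P)\rceil\le2Nt^\alpha.$$
If $t>\delta U$, then $Nt^\alpha>R$, and we take
$$j_1=R\lceil Mt\rceil\le Nt+R\le2Nt^\alpha.$$
In both cases $l+n_1+j_1<N$, so $\bar Q$ belongs to the pattern, and both gaps are at least $t$. □

Start with $[0,1]^2$ as the square of stage $0$. The squares of stage $k$ are obtained by placing a scaled copy of the $k$th pattern in each square of stage $k-1$. They have side $\Delta_k=\delta_1\cdots\delta_k$, so that $\Delta_k^\alpha=\Delta_{k-1}^\alpha/N_k$. Let $Z$ be the compact set of points that lie in a square of every stage.

### 6.2 A ladder over the set

For $x\in Z$, let $l_k(x)$ be the level of the square of stage $k$ that contains $x$. Define
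$$\lambda(x)=\sum_{k\ge1}\frac{l_k(x)}{N_1\cdots N_k}.$$
The function $\lambda:Z\to[0,1]$ is continuous and takes the value $0$.

**Lemma 6** *The set $\{(x,(1-\lambda(x))/5)\mid x\in Z\}$ is an $\omega_0$-ladder of height $1/5$.*

*Proof* Given $x\in Z$ and $t>0$ with $\lambda(x)+5t^\alpha<1$, we must find $\bar x\in Z$ such that
$$\bar x\ge x+te,\qquad\lambda(\bar x)\le\lambda(x)+5t^\alpha.$$
We prove this simultaneously for all tails of the sequence of patterns, by induction on the least $k\ge1$ with $\Delta_k<t$.

Let $Z^*$ and $\lambda^*$ be built from the patterns after the first, and let $N$ and $\delta$ refer to the first pattern. Suppose that $x$ lies in the first-stage square $Q$, with level $l$ and least vertex $z$. Then $x=z+\delta y$ with $y\in Z^*$, and $\lambda(x)=(l+\lambda^*(y))/N$.

If $k=1$, then $t>\delta$. Take $\bar Q$ from Lemma 5(c), and take the point of $Z\cap\bar Q$ whose later levels are all zero.

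Now let $k>1$, so that $t\le\delta$. If $\lambda^*(y)+5(t/\delta)^\alpha<1$, apply the induction hypothesis to $y$ and $t/\delta$, and use $(t/\delta)^\alpha=Nt^\alpha$. Otherwise,
$$(l+1)/N\le\lambda(x)+5t^\alpha<1.$$
In this case take $\bar Q$ from Lemma 5(b), and again take the point whose later levels are zero. □

### 6.3 Random deletion

For the rest of the proof, ladders and capacities refer to $\omega=\omega_1$. Put
$$L_k=4\omega(\Delta_k)/\Delta_k^\alpha=4+2\log(N_1\cdots N_k).$$
Since $L_k=O(k\log(k+1))$, we have
$$\sum_k1/L_k=\infty.\tag{9}$$

We bound the height of a ladder in one of two ways at each site. Steps within a square eventually force the ladder to a later site, while a single larger step forces it to a later row. We use the two bounds in alternating diagonal stripes, and we delete the sites at which the stripes meet.

**Lemma 7** *Let $k\ge1$ and $0<a\le L_k$. There is a random set of sites of the $k$th pattern, called deleted, that contains each site with probability at most $4/k^2$ and always has the following property.*

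*Let $Q$ be a square of stage $k-1$, and let $F\subset Z\cap Q$ miss the squares of stage $k$ at deleted sites. Suppose that, for each square $\bar Q$ of stage $k$, every ladder over $F\cap\bar Q$ has height at most $a\Delta_k^\alpha$. Then every ladder over $F$ has height at most*
$$\Big(1+\frac5{k^2}\Big)\frac{aL_k}{a+L_k}\,\Delta_{k-1}^\alpha.$$

*Proof* Write $L=L_k$, $\Delta=\Delta_{k-1}$, $w=k^{-2}$ and $\theta=L/(a+L)\ge1/2$. Put
$$\hat a=\frac{aL}{a+L}=\theta a=(1-\theta)L.$$

*Step 1* Let $\psi$ be the continuous $w$-periodic function with $\psi(0)=0$, slope $1-\theta$ on $[0,\theta w]$, and slope $-\theta$ on $[\theta w,w]$. Then $0\le(a+L)\psi\le\hat aw$. Choose $\zeta$ uniformly in $[0,w]$. For integers $n,i\ge0$, define
$$\xi(n,i)=(1-\theta)\frac nN-\theta\frac iM+\zeta,$$
$$\Phi(n,i)=\hat a\Big(\frac nN+\frac iM\Big)+(a+L)\psi(\xi(n,i))+\frac{ai}N.$$
Delete the site $(n,i)$ if $\xi(n,i)$ is within $1/M$ of a corner of $\psi$. This happens with probability at most $4/(Mw)\le4/k^2$.

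Regard the sum of the first two terms of $\Phi$ as a function of the real variables $n/N$ and $i/M$. Its gradient is $(a,0)$ where $\psi$ increases and $(0,L)$ where $\psi$ decreases. Hence $\Phi$ is nonnegative and nondecreasing, and
$$\Phi(n,i+1)\ge\Phi(n,i)+a/N.\tag{10}$$
Moreover, every site that is not deleted satisfies at least one of the relations
$$\Phi(n+1,i)=\Phi(n,i)+a/N,\tag{11}$$
$$\Phi(n,i+1)\ge\Phi(n,i)+L/M.\tag{12}$$

The site of $Q(n,j)$ satisfies $i/M\le(n/P+j)/N$. Since $n+j<N$ and $a\le2\hat a$, it follows that
$$\Phi(n+1,i+1)\le\hat a\Big(1+\frac1P+\frac1M+w\Big)+\frac aR\le\Big(1+\frac5{k^2}\Big)\hat a=:\Phi^*.\tag{13}$$

*Step 2* Let $\Lambda$ be a ladder over $F$. We claim that, if $(x,s)\in\Lambda$ and $x$ lies in a square $\bar Q$ of stage $k$ with site $(n,i)$, then
$$s\le\big(\Phi^*-\Phi(n,i)\big)\Delta^\alpha.\tag{14}$$
Since $\Phi\ge0$, this proves the lemma. We use downward induction on $n+i$.

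*Case 1: Eq. (11) holds.* Put $s_0=(\Phi^*-\Phi(n,i)-a/N)\Delta^\alpha$, which is nonnegative by (11) and (13). Consider a point $(\bar x,\bar s)\in\Lambda$ such that $\bar x\notin\bar Q$ and $\bar x$ dominates a point of $\bar Q$. By Lemma 5(a), Eqs. (10) and (11), and the induction hypothesis, we have $\bar s\le s_0$.

It follows that
$$\{(x,s-s_0)\mid(x,s)\in\Lambda,\ x\in\bar Q,\ s\ge s_0\}$$
is either empty or a ladder over $F\cap\bar Q$. Indeed, if $\omega(t)<s-s_0$, then a $t$-successor has $\bar s>s_0$, and so it lies over $\bar Q$. Therefore $s\le s_0+a\Delta_k^\alpha=s_0+a\Delta^\alpha/N$, which is (14).

*Case 2: Eq. (12) holds.* Let $t=T\Delta=2U\Delta_k$. By (1) and (8),
$$\omega(t)\le4R\,\omega(\Delta_k)=L\Delta^\alpha/M.$$
If $s\le\omega(t)$, then (14) follows from (12) and (13). Otherwise, there is a $t$-successor. By Lemma 5(a), its site is at least $(n,i+1)$. The induction hypothesis gives
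$$s\le\big(\Phi^*-\Phi(n,i+1)+L/M\big)\Delta^\alpha,$$
and (12) yields (14). □

### 6.4 Proof of the lower bound

*Proof of Proposition 6* For $m>2$, embed $Z$ by the map $(x_1,x_2)\mapsto(x_1,x_2,\dots,x_2)$. This map preserves the relation $\bar x\ge x+te$ in both directions, so all the preceding statements about ladders remain valid. Part (a) follows from Lemma 6, Proposition 2 and Lemma 1(a).

For (b), let $1\le k_0<k_1$. Put $a_{k_1}=L_{k_1}$, and for $k=k_1,\dots,k_0+1$ put
$$a_{k-1}=\min\Big\{L_{k-1},\ \Big(1+\frac5{k^2}\Big)\frac{a_kL_k}{a_k+L_k}\Big\}.$$
At each of these stages, delete sites as in Lemma 7 with $a=a_k$. Let $F$ be the compact set of points of $Z$ that survive all the deletions. Each point survives with probability at least $1-4/k_0$. By averaging, we can fix an outcome with
$$\nu(F)\ge1-4/k_0.$$

Every ladder over a square of stage $k$ has height at most $\omega(\Delta_k)\le L_k\Delta_k^\alpha$. Together with Lemma 7 and downward induction, this shows that ladders over $F\cap Q$ have height at most $a_k\Delta_k^\alpha$, for every square $Q$ of stage $k$ with $k_0\le k\le k_1$. By Lemma 2(c) and subadditivity, $\mathrm{cap}(F)$ is at most $a_{k_0}$ times the number of squares of stage $k_0$.

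The recursion gives
$$\frac{1+5/k^2}{a_{k-1}}\ge\frac1{a_k}+\frac1{L_k},$$
and therefore
$$\frac1{a_{k_0}}\prod_{k\ge1}\Big(1+\frac5{k^2}\Big)\ge\sum_{k=k_0+1}^{k_1}\frac1{L_k}.$$
The product is finite. By (9), $a_{k_0}\to0$ as $k_1\to\infty$ with $k_0$ fixed.

Choosing first $k_0$ and then $k_1$, we obtain for each $n$ a barrier $v_n$ with $\sup v_n\le2^{-n}$ and $\nu(W(v_n))\ge1-1/n$. The set
$$E=\bigcap_{j\ge1}\bigcup_{n\ge j}W(v_n)$$
is a $G_\delta$ set with $\nu(E)=1$ and $\mathrm{cap}(E)=0$. By Proposition 1, it carries no $\omega_1$-ladder of positive height. Proposition 4(c), with $\gamma=1$, supplies the required problem. □

The next statement shows that neither measures nor curves can replace ladders in Proposition 4.

**Corollary 1** *Let $m\ge2$. The compact set $Z$ is not contained in $S_0(p)$ for any regular problem. Nevertheless:*

(a) *Every finite measure that vanishes on all such sets $S_0(p)$ vanishes on $Z$.*

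(b) *If $\Gamma$ is a compact $C^1$ arc whose derivative has positive components, then $Z\cap\Gamma$ has $\alpha$-dimensional Hausdorff measure zero.*

*Proof* The first assertion is Proposition 6(a). Part (a) follows from Proposition 6(b), applied to the normalized restriction of a measure that does not vanish on $Z$.

Suppose that (b) fails. By Frostman's lemma [12, Theorem 8.8], $Z\cap\Gamma$ carries a probability measure that gives each ball of radius $t$ mass at most $Ct^\alpha$. The arc $\Gamma$ is totally ordered, and each coordinate is bi-Lipschitz on it. Hence Lemma 4 applies with $\gamma=0$, contradicting (a). □

## 7 Conclusions

We examined how far the convergence results of Nedich and Ozdaglar can be made quantitative when their hypotheses hold at every right-hand side. For augmenting functions of order $r$ and rates $c^{-\beta}$ with $0<\beta<1/(r-1)$, the exceptional sets of the penalty gap are exactly the $G_\delta$ sets that carry no ladder of positive height.

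With one constraint, a $G_\delta$ set that always contains a good right-hand side can be sampled without loss of rate. With two or more constraints, sampling can be forced to lose the factor $(\log c)^{1+\beta}$, and any larger power of the logarithm suffices.

The problems in our lower bounds have linear constraints and continuous objectives. We make no corresponding claim for smooth or semialgebraic data.
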